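\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\myParagraph}[1]{\medskip\noindent{\sffamily\bfseries #1}}

\title{Spatial Scan Statistics for Trajectories without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the accuracy and runtime guarantees of Matheny, Xie, and Phillips for spatial scan statistics on trajectories. Their analysis rests on the $\eps$-net theorem and on the optimal $\eps$-sample theorem, whose proofs use packing bounds and chaining. We replace this machinery with one elementary inequality: discarding a random half of the data and scaling the rest by $\sqrt2$ barely decreases the expected maximum of a randomly signed sum. The inequality needs only a count of the ranges. The resulting proof covers the full, partial, and flux models, and it allows a slightly smaller net.
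\end{abstract}

\section{Introduction}

A spatial scan statistic~\cite{Kul97} searches a family of shapes for the one in which a recorded population differs most from a baseline population. Matheny, Xie, and Phillips~\cite{MXP} extended this search from points to trajectories. They showed that a nearly best halfplane, disk, or rectangle can be found from two random samples whose sizes do not depend on the number of trajectories. This main result is stated in their Tables 1--3. Their Theorems 6.1 and 6.2 add reductions for two easier models.

Their argument bounds a VC-dimension and then invokes a two-level sampling framework~\cite{SSSS,MP18}, which contains most of the difficulty. One level uses the $\eps$-net theorem for symmetric differences of ranges. The other uses the optimal $\eps$-sample theorem~\cite{Tal94,LLS01}, since a plain union bound loses a factor of $\log(1/\eps)$. The simplest proofs of that theorem known to us, including~\cite{CM22}, bound the size of a packing at every scale, decompose each range along a chain of packings, and control every link.

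\myParagraph{Our Contributions.}
We prove the main result of~\cite{MXP} (Theorem~\ref{thm:main}) with no packings, no chains, and no $\eps$-net theorem. The new step is Lemma~\ref{lem:half}, which compares the data with a random half of itself, one trajectory at a time, and comes down to $(1+y)^2\le(1+2y)(1+y^2)$. Repeating it gives the size of the dense sample. One union bound then gives the size of the net. Section~\ref{sec:sampling} contains this whole argument. For completeness, Sections~\ref{sec:spatial} and~\ref{sec:algo} supply the geometry, which largely follows~\cite{MXP}. The only results we quote are Sauer's lemma and McDiarmid's inequality.

\section{Preliminaries and Overview}
\label{sec:prelim}

\myParagraph{Trajectory models.}
Let $T$ be a finite set of polygonal curves in $[0,1]^2$. Each $t\in T$ is represented by a set $P_t$ of at most $k$ points, where $k\ge2$. Its \emph{contribution} to a shape $C$ is a number $f_C(t)\in[0,1]$ that depends on $C$ only through $P_t\cap C$. In the \emph{full model}, $f_C(t)$ is $1$ if $P_t$ meets $C$ and $0$ otherwise. The other two models appear in Section~\ref{sec:reduction}.

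\myParagraph{Range spaces.}
Let $\cC$ be a family of shapes with VC-dimension at most $\nu$ on points, where $\nu\ge1$. For closed halfplanes, disks, and axis-aligned rectangles we can take $\nu=4$. We allow degenerate shapes, including the empty one. By Sauer's lemma~\cite{Sau72}, the number of subsets that $\cC$ cuts from $m$ points is at most
\[
\sum_{i\le\nu}\binom mi\le\binom{m+\nu}{\nu}\le e^{g_\nu(m)},
\qquad\text{where}\quad g_\nu(m)=\nu+\nu\ln(1+m/\nu).
\]

\myParagraph{Statistical discrepancy.}
Let $\mu_r$ and $\mu_b$ be the recorded and baseline distributions on $T$. Usually they are uniform on a subset $T_r$ and on $T$, respectively. Write $\mu f$ for the mean of $f$ under $\mu$, and $\mu_U$ for the empirical distribution of a sample $U$. The score of a shape is
\[
\Phi(C)=\phi(\mu_rf_C,\ \mu_bf_C).
\]
We assume that $\phi$ takes constant time to evaluate, and that for a constant $\Lambda\ge1$,
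\[
|\phi(r,b)-\phi(r',b')|\le\Lambda\max\{|r-r'|,|b-b'|\}.
\]
This Lipschitz condition belongs to the framework that~\cite{MXP} invokes; see~\cite{MP18,MP21}. It holds for $|r-b|$, and for Kulldorff's score once its arguments are clipped away from $0$ and $1$.\footnote{Some such condition is needed. Put all trajectories at one point, except for one recorded trajectory at one of two positions symmetric about that point. Separating it has arbitrarily large Kulldorff score as $|T|\to\infty$ with $|T_r|$ fixed. No halfplane separates both positions from the center, and samples much smaller than $|T_r|$ are unlikely to reveal which is used.}

\myParagraph{Two-level sampling.}
The \emph{net} $N=(N_r,N_b)$ consists of $n$ independent draws from each of $\mu_r$ and $\mu_b$. The \emph{dense sample} $S=(S_r,S_b)$ consists of $s$ independent draws from each. The \emph{net points} are the points of the sets $P_t$ with $t$ in $N$. The algorithm takes any list of shapes in $\cC$ that realizes every subset of the net points cut out by $\cC$. It returns a listed shape $\hat C$ that maximizes
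\[
\Phi_S(C)=\phi(\mu_{S_r}f_C,\ \mu_{S_b}f_C).
\]

\myParagraph{Spatial error.}
A counting rule for the full model has \emph{spatial error $\alpha$} if it counts $t$ in $C$ only when $t$ meets $C$, and always when $t$ reaches depth $\alpha$ in $C$.\footnote{In~\cite{MXP} the second condition is phrased through translates of $t$. No finite point set meets that phrasing literally, since a long thin rectangle can cross a segment between two chosen points. Depth is what the arguments there control.} Depth $\alpha$ means that $C$ contains a disk of radius $\alpha$ centered on $t$.

\begin{theorem}\label{thm:main}
Let $0<\eps,\delta\le1/2$. There are sizes
\[
n=\Theta\Big(\frac{\nu\log(k/\eps)+\log(1/\delta)}{\eps}\Big),
\qquad
s=\Theta\Big(\frac{\nu\log k+\log(1/\delta)}{\eps^2}\Big)
\]
for which the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, we have $\Phi(\hat C)>\sup_{C\in\cC}\Phi(C)-\eps$ and $|\Phi_S(\hat C)-\Phi(\hat C)|\le\eps$. This remains true for all larger $n$ and $s$.
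\item[(b)] In the full model, $\hat C$ can be found in the time shown in the middle column of Table~\ref{tab:time}.
\item[(c)] Suppose that $0<\alpha\le1$, that every trajectory has arclength at most $L$ with $L\ge\alpha$, and that $\delta$ is constant. Then (a) is achieved in the full model with spatial error $\alpha$ in the time shown in the right column.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|r|cc|}
\hline
Shape & By sample size & By error\\
\hline
Rectangles & $O(n_k^3s_k)$ & $O\big(\frac{L}{\alpha^4\eps^2}\log\frac{L}{\eps\alpha}\big)$\\
Halfplanes & $O(n_ks_k\log n_k)$ & $O\big(\frac{1}{\alpha\eps^3}\log^3\frac{1}{\eps\alpha}\big)$\\
Disks & $O(n_k^2s_k\log n_k)$ & $O\big(\frac{L^3}{\alpha^3\eps^4}\log^4\frac{L}{\eps\alpha}\big)$\\
\hline
\end{tabular}
\caption{Scanning times on a real RAM, with $n_k=nk$ and $s_k=sk$. As in~\cite{MXP}, they exclude drawing the trajectories and converting them to point sets.}
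\label{tab:time}
\end{table}

For constant $\nu$, the size $s$ is that of~\cite{MXP}, and $n$ is within their bound $O\big(\frac{\log k}{\eps}\log\frac{\log k}{\eps\delta}\big)$. The runtimes are theirs, without the hidden $\log\log$ factors.

\section{Spatial Approximation}
\label{sec:spatial}

We use three of the constructions considered in~\cite{MXP}, one for each shape. Each has spatial error $\alpha$.

\myParagraph{Even, for disks.}
Let $P_t$ consist of the points of $t$ at arclengths $0,\alpha,2\alpha,\dots$. Then $P_t\subseteq t$, every point of $t$ is within $\alpha$ of $P_t$, and $k=O(L/\alpha)$.

\myParagraph{Approx Hull, for halfplanes.}
Move a supporting line once around the convex hull of $t$, alternately sliding its contact point along an edge and turning it about a vertex. Measure time as distance slid plus angle turned, which totals at most $4+2\pi$. Put the contact points at times $0,\sqrt\alpha,2\sqrt\alpha,\dots$ into $P_t$, so that $k=O(1/\sqrt\alpha)$. This is Dudley's construction~\cite{Dud74}.

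A halfplane that meets $P_t$ meets the hull, and hence meets $t$. Conversely, take a time at which the outer unit normal is $u$. Let $p$ be the contact point then, and let $q$ be the last recorded point. The path from $q$ to $p$ has length at most $\sqrt\alpha$, and its direction stays within angle $\sqrt\alpha$ of perpendicular to $u$. So $\langle u,p-q\rangle\le\alpha$. As $p$ is extreme in direction $u$, every halfplane $\{x:\langle u,x\rangle\ge c\}$ in which $t$ reaches depth $\alpha$ contains $q$.

\myParagraph{Gridding, for rectangles.}
Divide the unit square into closed cells of side $1/\lceil2/\alpha\rceil$, and let $P_t$ consist of the centers of the cells that $t$ meets. A piece of $t$ of length $\alpha$ meets $O(1)$ cells, so $k=O(L/\alpha)$. A \emph{grid rectangle} is a rectangle that is a union of cells. It meets $P_t$ exactly when it meets $t$.

Score any rectangle $C$ by the grid rectangle $C^\circ\subseteq C$ formed by the cells it contains. Cells have diameter less than $\alpha$, so $C^\circ$ contains every point of $t$ at depth $\alpha$ in $C$. This rule therefore has spatial error $\alpha$, and we may take $\cC$ to be the family of grid rectangles.

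\section{Trajectory Sampling}
\label{sec:sampling}

We begin with the count used in~\cite{MXP}. Any $m$ trajectories are represented by at most $km$ points. Hence, with $d=2\nu\ln(2k)$,
\begin{equation}\label{eq:count}
\ln\big|\{(f_C(t_1),\dots,f_C(t_m)):C\in\cC\}\big|\le g_\nu(km)\le g_d(m).
\end{equation}
For the second inequality, use $\nu\le d$ and $1+km/\nu\le(kd/\nu)(1+m/d)$, together with
$\nu\ln(ekd/\nu)=\nu\ln(2k)+\nu\ln(e\ln 2k)\le d$.

\subsection{Halving}

Let $F\subset[0,1]^s$ be finite and nonempty, and let $\sigma_1,\dots,\sigma_s$ be independent uniform signs. For $A\subseteq[s]=\{1,\dots,s\}$, let $F_A$ be the set of restrictions of vectors in $F$ to $A$, and put
\[
R(A)=\E\max_{f\in F}\sum_{i\in A}\sigma_if_i .
\]

\begin{lemma}\label{lem:half}
Let $B$ contain each element of $A$ independently with probability $1/2$. For $0<\beta\le1$,
\[
R(A)\le\sqrt2\,\E R(B)+\frac{\ln|F_A|}{\beta}+\beta^3|A|.
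\]
\end{lemma}

\begin{proof}
For $x\in\R^A$ let $H(x)=\ln\sum_{f\in F_A}e^{\langle x,f\rangle}$. It exceeds $\max_{f\in F_A}\langle x,f\rangle$ by an amount between $0$ and $\ln|F_A|$. Start with $x_i=\beta\sigma_i$, and replace the coordinates one at a time by $\sqrt2\beta\sigma_i\mathbf 1[i\in B]$. At the start $\E H\ge\beta R(A)$, and at the end $\E H\le\sqrt2\beta\,\E R(B)+\ln|F_A|$. It suffices to show that each replacement lowers $\E H$ by at most $\beta^4$.

Condition on all coordinates other than $x_i$. Let $h(u)$ be the value of $H$ at $x_i=u$ minus its value at $x_i=0$. Then $h(u)=\ln\E e^{uZ}$, where $Z=f_i$ for a vector $f\in F_A$ drawn with probability proportional to $\exp(\sum_{j\ne i}x_jf_j)$. If $Z'$ is an independent copy of $Z$, then
\[
h(u)+h(-u)=\ln\E e^{u(Z-Z')}=\ln(1+y(u)),
\qquad
y(u)=\sum_{j\ge1}\frac{\E(Z-Z')^{2j}}{(2j)!}\,u^{2j}.
\]
Write $y=y(\beta)$. The series shows that $0\le y\le\beta^2$ and $y(\sqrt2\beta)\ge2y$. Before the replacement, $x_i$ is $\pm\beta$ with probability $1/2$ each. Afterwards it is $\pm\sqrt2\beta$ with probability $1/4$ each, and $0$ otherwise. So the loss is at most
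\[
\frac12\ln(1+y)-\frac14\ln(1+2y)
=\frac14\ln\Big(1+\frac{y^2}{1+2y}\Big)\le\beta^4.\qedhere
\]
\end{proof}

The factor $\sqrt2$ matches square-root growth exactly, and the other two terms can be made of lower order. So we can keep halving until about $d$ elements remain, where $R(A)\le|A|$ is good enough.

\begin{lemma}\label{lem:signs}
If $\ln|F_A|\le g_d(|A|)$ for all $A\subseteq[s]$, then $R([s])\le60\sqrt{ds}$.
\end{lemma}

\begin{proof}
Let $A_0=[s]$, and obtain $A_{j+1}$ from $A_j$ by random halving. Put $z_j=2^{-j}s/d$, so that $\E|A_j|=dz_j$. By concavity of $g_d$, we have $\E\ln|F_{A_j}|\le d+d\ln(1+z_j)$. Let $a_j=\E R(A_j)/(d\sqrt{z_j})$. We must show $a_0\le60$.

Let $J$ be the first index with $z_J<2$. Then $a_J\le\sqrt{z_J}<\sqrt2$. For $j<J$, Lemma~\ref{lem:half} with $\beta=z_j^{-1/4}$ gives
\[
a_j\le a_{j+1}+\big(2+\ln(1+z_j)\big)z_j^{-1/4}.
\]
Since $2^i\le z_{J-i}<2^{i+1}$ for $1\le i\le J$, we get $a_0\le\sqrt2+\sum_{i\ge1}(i+4)2^{-i/4}<60$.
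\end{proof}

\subsection{The Two Samples}

Fix a distribution $\mu$ on $T$ and numbers $0<\gamma,\rho\le1/2$. Set
\[
s_0=\Big\lceil\frac{121^2\,(d+\ln(2/\rho))}{\gamma^2}\Big\rceil,
\qquad
n_0=\Big\lceil\frac{g_\nu(ks_0)+\ln(1/\rho)}{\gamma}\Big\rceil .
\]
We have $s_0/\nu=O\big(k\gamma^{-2}(1+\nu^{-1}\ln(2/\rho))\big)$. With $\ln(1+x)\le x$, this gives
\[
n_0=O\Big(\frac{\nu\log(k/\gamma)+\log(1/\rho)}{\gamma}\Big).
\]

\myParagraph{Dense sample.}
The passage from random signs to random samples is the standard one. It uses McDiarmid's inequality~\cite{McD89}: if a function of $s$ independent variables changes by at most $1/s$ when one variable changes, then for $u>0$ it exceeds its mean by $u$ with probability at most $e^{-2su^2}$.

\begin{lemma}\label{lem:dense}
Let $U$ consist of $s\ge s_0$ independent draws from $\mu$. With probability at least $1-\rho$, every $C\in\cC$ satisfies $|\mu_Uf_C-\mu f_C|\le\gamma$.
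\end{lemma}

\begin{proof}
Let $U=(t_i)$, let $(t_i')$ be an independent copy, and put $D_\pm=\sup_C\pm(\mu_Uf_C-\mu f_C)$. Jensen's inequality lets us replace $\mu f_C$ by the average over the copy. Exchanging $t_i$ with $t_i'$ preserves the distribution, so we may then insert random signs:
\[
\E D_\pm\le\frac1s\,\E\sup_C\sum_i\sigma_i\big(f_C(t_i)-f_C(t_i')\big)
\le\frac2s\,\E\sup_C\sum_i\sigma_if_C(t_i)
\le120\sqrt{\frac ds}\le\frac{120}{121}\gamma .
\]
The third inequality is Lemma~\ref{lem:signs}, which applies to each fixed $U$ by~\eqref{eq:count}. By McDiarmid's inequality with $u=\gamma/121$, each of $D_+$ and $D_-$ exceeds $\gamma$ with probability at most $\rho/2$.
\end{proof}

\myParagraph{Sparse net.}
The net can be regarded as part of a dense sample, on which there are few enough ranges for a union bound.

\begin{lemma}\label{lem:net}
Fix $C^*\in\cC$, and let $V$ consist of $n\ge n_0$ independent draws from $\mu$. With probability at least $1-2\rho$, every $C\in\cC$ with $f_C=f_{C^*}$ on $V$ satisfies $|\mu f_C-\mu f_{C^*}|\le3\gamma$.
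\end{lemma}

\begin{proof}
If $n\ge s_0$, apply Lemma~\ref{lem:dense} to $V$. Otherwise, generate $V$ by drawing a sample $U$ of size $s_0$ and choosing $n$ of its positions uniformly without replacement. Given $U$, the functions $f_C$ have at most $e^{g_\nu(ks_0)}$ distinct value vectors on it. A vector that differs from that of $C^*$ in more than $\gamma s_0$ positions agrees with it on $V$ with probability at most $e^{-\gamma n}$. So, except with probability $\rho$, agreement on $V$ implies $|\mu_Uf_C-\mu_Uf_{C^*}|\le\gamma$. Now apply Lemma~\ref{lem:dense} to $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\gamma=\eps/(6\Lambda)$ and $\rho=\delta/6$. The stated sizes can be chosen with $n\ge n_0$ and $s\ge s_0$. Fix $C^*$ with $\Phi(C^*)>\sup\Phi-\eps/6$. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:dense} holds for $S_r$ and $S_b$, and that of Lemma~\ref{lem:net} holds for $N_r$ and $N_b$. Then $|\Phi_S-\Phi|\le\eps/6$ on all of $\cC$. Some listed shape $C'$ contains the same net points as $C^*$, so $|\Phi(C')-\Phi(C^*)|\le\eps/2$. Therefore
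\[
\Phi(\hat C)\ge\Phi_S(\hat C)-\frac\eps6\ge\Phi_S(C')-\frac\eps6\ge\Phi(C')-\frac\eps3\ge\Phi(C^*)-\frac{5\eps}6>\sup\Phi-\eps.\qedhere
\]
\end{proof}

\section{Algorithms for Finding Trajectory Anomalies}
\label{sec:algo}

\subsection{The Flux and Partial Models}
\label{sec:reduction}

The two reductions of~\cite[Theorems 6.1 and 6.2]{MXP} are identities, and Theorem~\ref{thm:main}(a) supplies their sampling guarantees.

\myParagraph{Flux model.}
A trajectory $t$ from $p$ to $q$ has flux $\mathbf 1[p\in C]-\mathbf 1[q\in C]$. The linear score is the absolute difference between the recorded and baseline mean fluxes. Give $p$ the weight $\mu_r(t)-\mu_b(t)$, and give $q$ the opposite weight. The score is then the absolute value of the total weight in $C$, which is a point-based statistic. Part (a) applies with $P_t=\{p,q\}$, with $f_C(t)=(1+\text{flux})/2$, and with $\phi(r,b)=2|r-b|$.

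\myParagraph{Partial model.}
Here a shape is scored by the fractions of recorded and baseline arclength inside it. Each fraction is the probability that $C$ contains a point drawn uniformly by arclength, so this statistic is also point-based. Any other parametrization works in the same way. Part (a) applies with the points $x$ as objects and $P_x=\{x\}$. Its proof used finiteness of $T$ only for measurability, which holds here because each of our shapes is a pointwise limit of shapes with rational parameters.

\subsection{The Full Model}

\myParagraph{Sweeps.}
Consider a one-parameter family of shapes in which the parameters whose shape contains a given point form a closed ray, the whole line, or the empty set. Sort the entry and exit times of the $O(s_k)$ sample points. As in~\cite{MXP}, keep for each draw in $S$ a counter of its points in the current shape, and update $\Phi_S$ when a counter leaves or reaches zero. Evaluate $\Phi_S$ at the start. At each event time, evaluate it after all entries and again after all exits.

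This \emph{sweep} maximizes $\Phi_S$ over the family in $O(s_k)$ time after sorting. Since $s=O(n^2)$, sorting takes $O(s_k\log n_k)$ time.

\myParagraph{Rectangles.}
Choose the left, bottom, and top sides among the coordinates of net points, and sweep the right side. These $O(n_k^3)$ sweeps share one sorted order. They visit the bounding box of every nonempty set of net points, so together with the empty shape they form a valid list. The time is $O(n_k^3s_k)$.

With Gridding, choose the sides among the grid lines instead, and bucket the sample points by column. This visits all grid rectangles in $O(s_k/\alpha^3)$ time.

\myParagraph{Halfplanes and disks.}
Write a shape as $\{p:\ell_p(w)\ge0\}$ with $w\in\R^D$. For $p=(x,y)$ we take
\[
\ell_p(w)=w_1x+w_2\pm y\quad(D=2),
\qquad
\ell_p(w)=w_1x+w_2y+w_3-x^2-y^2\quad(D=3)
\]
for halfplanes and disks, respectively. The two signs are handled separately. Vertical halfplanes are not needed, since they can be enlarged and tilted without changing which net points they contain.

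For a small $\eta>0$, consider the $O(n_k)$ hyperplanes $\ell_p(w)=0$ and $\ell_p(w)=-\eta$ for net points $p$, together with the coordinate hyperplanes. Sweep each of the $O(n_k^{D-1})$ lines in which $D-1$ of them meet. This takes $O(n_k^{D-1}s_k\log n_k)$ time.

To see that the list is valid, take a shape $C$ and a closed orthant containing its parameter. Within that orthant, impose $\ell_p(w)\ge0$ for net points in $C$, and $\ell_p(w)\le-\eta$ for the other net points. For small $\eta$ this polyhedron is nonempty. It contains no line, so it has a vertex. That vertex lies on a swept line, and its shape contains the same net points as $C$.

We treat $\eta$ symbolically. The lines have fixed directions and base points affine in $\eta$, so event times are affine in $\eta$ and can be compared lexicographically. At the end we substitute a positive $\eta$ small enough to preserve all comparisons made. The returned value $\Phi_S(\hat C)$ is then the maximum obtained for all sufficiently small $\eta$, which is all that the proof of (a) requires.

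\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
The sweeps above give (b). For constant $\delta$ we have
\[
n_k=O\big(k\eps^{-1}\log(k/\eps)\big),\qquad s_k=O\big(k\eps^{-2}\log k\big).
\]
So halfplanes take $O(k^2\eps^{-3}\log^3(k/\eps))$ time, disks take $O(k^3\eps^{-4}\log^4(k/\eps))$, and grid rectangles take $O(k\alpha^{-3}\eps^{-2}\log k)$. Section~\ref{sec:spatial} provides $k=O(1/\sqrt\alpha)$ in the first case and $k=O(L/\alpha)$ in the others. This gives (c).
\end{proof}

\section{Previous and Related Work}

The trajectory models, the count behind~\eqref{eq:count}, the choice of spatial approximations, and scanning with counters come from Matheny, Xie, and Phillips~\cite{MXP}. Two-level sampling is due to Matheny et al.~\cite{SSSS}. Matheny and Phillips refined it for point data, with smaller nets and faster scans for halfspaces~\cite{MP18,MP21}.

The conclusions of Lemmas~\ref{lem:signs} and~\ref{lem:dense} are classical~\cite{Dud78,Tal94,LLS01}. The usual proof of Lemma~\ref{lem:signs} combines a packing bound~\cite{Dud78,Hau95} with chaining, and our halving argument replaces both. Csik\'os and Mustafa~\cite{CM22} gave an elementary proof of the more general theorem on relative approximations, which we neither need nor reprove. They first establish a weaker sampling bound, deduce a packing bound from it, and then chain. Recent work gives a new proof of a packing bound~\cite{HS26} and extends the optimal rate to other settings, again by chaining~\cite{AHMW26,Zou26}.

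The tools behind Lemma~\ref{lem:half} are also known. Replacing variables one at a time is Lindeberg's method. Chatterjee~\cite{Cha05} and Chernozhukov, Chetverikov, and Kato~\cite{CCK13} use the smooth maximum $H$ to compare maxima of random sums with matching moments. Repeated halving with summable errors is familiar from discrepancy constructions of $\eps$-samples~\cite{MWW93}. A random half-sample, with a comparison between deleting a point and increasing its weight, appears in work on sample compression~\cite{SSC26}, which credits it to Huang and Lu. There the bound of Lemma~\ref{lem:signs} is an input. We have not seen these tools used to derive that bound directly from the number of ranges.

The symmetrization in Lemma~\ref{lem:dense} goes back to Vapnik and Chervonenkis~\cite{VC71}. Lemma~\ref{lem:net} is a form of the folklore subsampling argument found in~\cite{CM22}, and is close to the double sampling of Haussler and Welzl~\cite{HW87}.

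\section{Conclusion}

The sampling guarantees for trajectory scan statistics follow from a count of the ranges and one halving inequality. The argument never measures distances between ranges, and it does not depend on how a trajectory's points determine its contribution. It therefore treats the three models together and applies to any other bounded contribution rule. With single points as the objects, it is also a short proof of the optimal $\eps$-sample theorem.

\end{document}
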